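\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}

\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\bal}{\boldsymbol{\alpha}}
\newcommand{\bla}{\boldsymbol{\lambda}}
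\newcommand{\T}{^{\top}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\lw}{lw}

\begin{document}
\title{On the Convexification of Mixed-Integer Ellipsoids by Rounds of Cutting Planes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Convexification of Mixed-Integer Ellipsoids}
\institute{}
\maketitle

\begin{abstract}
We study the convex hull of the points of an ellipsoid whose first $n$ coordinates are integers. We prove that the cuts derived from perfect lattice-free ellipsoids reach this hull in a number of rounds that depends only on $n$, and not on the data or on the number of continuous variables. Every family of cuts from lattice-free quadrics with this property contains them, up to limits. As a consequence, split cuts convexify every mixed-integer ellipsoid in a constant number of rounds when $n\le 5$, while for $n=6$ there is an ellipsoid that no finite number of rounds convexifies. For strictly convex bodies with at least one continuous variable, the split rank is always finite if and only if $n\le 3$. The upper bounds come from a compactness argument and are not explicit.
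\end{abstract}

\section{Introduction}\label{sec:intro}

The subject of this paper is the set of mixed-integer points of an ellipsoid,
\begin{equation}\label{eq:Z}
\calZ:=\left\{(\bx,\by)\in\Z^n\times\R^m:\norm{A\bx+B\by+\bd}\le 1\right\},
\end{equation}
where the real matrix $(A,B)$ has full column rank and the continuous relaxation $E$ of $\calZ$ has nonempty interior. The variables $\bx$ are general integers, and there are no further constraints. Such a set is the one-constraint relaxation of any mixed-integer program with a strictly convex quadratic constraint.

Du, Chen and Wei~\cite{DCW} rewrite the constraint as $\|\bar A\bx+B\by+\bar\bd\|\le\sqrt{q(\bx)}$ with $q$ quadratic. They show that $\conv(\calZ)$ is obtained by replacing $\sqrt q$ with its concave envelope over the feasible integer vectors, and they leave the generation of cutting planes for this envelope to future work. We ask which cutting planes produce $\conv(\calZ)$ exactly, and how many rounds they need.

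Let $\calQ_n$ be the set of polynomials of degree at most two that are nonnegative on $\Z^n$. They play the role that the valid inequalities of the Boolean quadric polytope play for binary variables. For $\calF\subseteq\calQ_n$ and a compact convex set $K\subset\R^n\times\R^m$, one \emph{round} of cuts from $\calF$ yields
\begin{equation}\label{eq:round}
\calF(K):=K\cap\bigcap_{p\in\calF}\conv\left\{(\bx,\by)\in K:p(\bx)\ge0\right\}.
\end{equation}
This set is compact, convex and monotone in $K$, and it contains the mixed-integer hull $K_I:=\conv(K\cap(\Z^n\times\R^m))$. The \emph{$\calF$-rank} of $K$ is the least $t$ with $\calF^t(K)=K_I$, or $\infty$ if there is none. The standard example is the family $\calS_n$ of polynomials $(\bpi\T\bx-j)(\bpi\T\bx-j-1)$ with $\bpi\in\Z^n$ primitive and $j\in\Z$. It gives the split cuts and the split rank.

Earlier work on this question falls into three groups. The first concerns polyhedra. Split cuts converge to the mixed-integer hull in the limit~\cite{DW,OM}, but Cook, Kannan and Schrijver~\cite{CKS} gave a polytope with two integer variables and infinite split rank. Inequalities of finite rank were characterized by Dey and Louveaux~\cite{DL}, Basu, Cornu\'ejols and Margot~\cite{BCM} and Del Pia~\cite{DP}; see also~\cite{BN,CDDF} for split cuts in fixed dimension. The second group concerns cuts for nonlinear sets. For binary variables, $n$ rounds of split cuts always suffice~\cite{SM}. For general integers, there are formulas for individual cuts~\cite{AN,MKV} and structural results for one round on a strictly convex body~\cite{DDV}. The third group studies the cone $\calQ_n$ itself. Erdahl~\cite{Erd} related its extreme rays to the \emph{perfect} lattice-free ellipsoids, which have been classified up to dimension seven~\cite{DD,DGL,Dut,Erd}. This cone governs the convex hull of the lifted points $(\bx,\bx\bx\T)$~\cite{BL}, and Wei, Xu and Yu~\cite{WXY} recently used the classification to decide when the Chv\'atal--Gomory closure is exact in that lifted space. Our results concern the original space, where the hull is not polyhedral.

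In Section~\ref{sec:perfect}, we prove that cuts from perfect ellipsoids yield $\conv(\calZ)$ after a number of rounds that depends only on $n$, and that none of these cuts can be dispensed with. In Section~\ref{sec:split}, we determine for which $n$ split cuts alone are enough, both for ellipsoids and for general strictly convex bodies. Table~\ref{tab:summary} collects the answers. We know of no earlier result that gives an entry in its last three rows, apart from the classical finiteness in the pure integer case and the elementary case $n=1$.

\begin{table}[t]
\centering
\caption{The numbers $n$ of integer variables for which the split rank is bounded over a class of sets, or finite for each of its members. In the first three rows, $m\ge1$.}\label{tab:summary}
\setlength{\tabcolsep}{7pt}
\begin{tabular}{lccl}
\toprule
Class & Bounded & Finite & Reference\\
\midrule
Polytopes & $n\le1$ & $n\le1$ & \cite{CKS}\\
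Strictly convex bodies & $n\le1$ & $n\le3$ & Thm.~\ref{thm:strict}, Ex.~\ref{ex:four} and~\ref{ex:balls}\\
Ellipsoids & $n\le5$ & $n\le5$ & Thm.~\ref{thm:split}\\
Ellipsoids with $m=0$ & $n\le6$ & all $n$ & Thm.~\ref{thm:split} and~\ref{thm:strict}\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Notations.} Vectors are set in boldface and $\norm{\cdot}$ is the Euclidean norm. Ellipsoids are solid, bounded and full-dimensional. A \emph{lattice map} is an affine map $U:\R^n\to\R^r$ with $U(\Z^n)=\Z^r$. The \emph{lattice width} $\lw(D)$ of a convex body $D\subset\R^n\times\R^m$ is the minimum of $\max_D\bpi\T\bx-\min_D\bpi\T\bx$ over $\bpi\in\Z^n\setminus\{\bzero\}$, with $\lw(D)=\infty$ if $n=0$. A superscript $k$ indexes a sequence, and a subscript $t$ counts rounds.

\section{Ideal Formulation for $\calZ$ by Perfect Cuts}\label{sec:perfect}

\begin{definition}
Let $r\ge1$. A polynomial $p_0\in\calQ_r$ with positive definite Hessian is \emph{perfect} if every polynomial of degree at most two that vanishes at all integer zeros of $p_0$ is a multiple of $p_0$. We let $\calP_n$ be the set of all $p_0\circ U$, where $p_0\in\calQ_r$ is perfect and $U:\R^n\to\R^r$ is a lattice map.
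\end{definition}

Up to scaling, the members of $\calP_n$ with $r=1$ are those of $\calS_n$. There is no perfect polynomial with $2\le r\le5$~\cite{DGL,Erd}. Up to scaling and affine unimodular maps, there is one with $r=6$ and there are two with $r=7$~\cite{DD,Dut}. Our main result does not use this classification.

\begin{theorem}\label{thm:main}
Let $n\ge1$.
\begin{enumerate}
\item[(a)] There is an integer $R(n)$ such that $\calP_n^{R(n)}(E)=E_I$ for every $m\ge0$ and every ellipsoid $E\subset\R^n\times\R^m$.
\item[(b)] Let $\calF\subseteq\calQ_n$. If the $\calF$-ranks of the ellipsoids in $\R^n\times\R$ have a common finite bound, then every member of $\calP_n$ is a limit of positive multiples of members of $\calF$.
\end{enumerate}
\end{theorem}

To prove (a), we take a sequence of ellipsoids and valid inequalities that need more and more rounds, and we rescale around the caps that the inequalities cut off. In the limit, some integer variables stay integer and the others become continuous. Perfect cuts deal with the first kind, and induction on $n$ deals with the second.

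We begin with two lemmas whose proofs are in Appendix~\ref{app:proofs}. Write $K_t:=\calP_n^t(K)$, where $n$ is the number of integer variables of the space containing $K$.

\begin{lemma}\label{lem:basic}
Let $K\subset\R^n\times\R^m$ be compact and convex.
\begin{enumerate}
\item[(a)] Let $\Pi:\R^n\times\R^m\to\R^{n'}\times\R^{m'}$ be an affine map whose first $n'$ components form a lattice map of $\bx$. Then $\Pi(K_t)\subseteq(\Pi K)_t$.
\item[(b)] Let $\bpi\in\Z^n$ be primitive, let $j\in\Z$, and view $H=\{\bpi\T\bx=j\}$ as a space with $n-1$ integer variables. If $\bpi\T\bx\ge j$ on $K$, then $K_t\cap H\subseteq(K\cap H)_t$.
\end{enumerate}
Both statements also hold for rounds of split cuts.
\end{lemma}

We say that $\calF\subseteq\calQ_n$ \emph{resolves} a finite set $V\subset\Z^n$ if there are $p\in\calF$ and affine functions $e_1,\dots,e_l$ with the following properties: each $e_i$ is nonnegative on $V$ and not identically zero on $V$, and $p(\bx)\ge0$ implies $e_i(\bx)\le0$ for some $i$.

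\begin{lemma}\label{lem:erdahl}
Let $V$ be a set of at least two integer points on the boundary of an ellipsoid in $\R^n$ that has no integer point in its interior. Then $\calP_n$ resolves $V$.
\end{lemma}

Next we set up the limit argument. To avoid passing to subsequences repeatedly, we fix a nonprincipal ultrafilter on the indices $k$. A statement holds for \emph{almost all} $k$ if the indices for which it holds belong to the ultrafilter. Thus either a statement or its negation holds for almost all $k$. Boundedness and limits of sequences are understood along the ultrafilter, so every bounded sequence converges. The limit of convex sets $X^k$ is the closed convex set $\{\bz:\operatorname{dist}(\bz,X^k)\to0\}$. Lemmas~\ref{lem:limit} and~\ref{lem:key} are stated under the following assumption.

\begin{assumption}\label{ass:seq}
For each $k$, $K^k_0\supseteq K^k_1\supseteq\cdots$ are compact convex sets of points $\bz=(\bu,\bw)\in\R^d\times\R^{N-d}$. They satisfy $K^k_{t+1}\subseteq\calF(K^k_t)$ for a fixed family $\calS_d\subseteq\calF\subseteq\calQ_d$ of polynomials in $\bu$. The set $C:=\lim_kK^k_0$ is nonempty.
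\end{assumption}

Put
\[
L:=\bigcap_{t\ge0}\lim_kK^k_t,\qquad M:=L\cap(\Z^d\times\R^{N-d}).
\]
A sequence of affine functions $c^k$ is \emph{derivable} if there is a $t$ such that $c^k\ge0$ on $K^k_t$ for almost all $k$. The limit of a convergent derivable sequence is nonnegative on $L$.

An affine function $c$ is \emph{coercive} if its linear part is positive on all nonzero recession directions of $C$. This is an open condition, and it holds exactly when $c$ has a nonempty bounded sublevel set in $C$. If $c^k\to c$ and $c$ is coercive, then
\begin{equation}\label{eq:bounded}
\text{every sequence $\bz^k\in K^k_0$ with $c^k(\bz^k)$ bounded above is bounded.}
\end{equation}
Indeed, otherwise $\bz^k/\|\bz^k\|$ would tend to a recession direction of $C$ on which the linear part of $c$ is nonpositive. In particular, the minima of $c^k$ over $K^k_0$ are bounded below.

We call $c$ \emph{admissible} if it is coercive and nonnegative on $M$. Its \emph{contact set} is the finite set
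\[
V(c):=\{\bu:(\bu,\bw)\in M\text{ and }c(\bu,\bw)=0\text{ for some }\bw\}.
\]
Part (a) of the next lemma adapts the convergence argument of Owen and Mehrotra~\cite{OM} to a sequence of sets.

\begin{lemma}\label{lem:limit}
Let $c$ be admissible.
\begin{enumerate}
\item[(a)] We have $c\ge0$ on $L$, and every zero of $c$ in $L$ satisfies $\bu\in\conv V(c)$.
\item[(b)] Let $c^k\to c$, and let $F$ be a closed set with $c>0$ on $L\cap F$. Then there is a $t$ such that $c^k>0$ on $K^k_t\cap F$ for almost all $k$.
\item[(c)] Let $e$ be an affine function of $\bu$ that is nonnegative on $V(c)$. If the coefficients of $e$ are small enough, depending only on $c$, then $c+e$ is admissible and $V(c+e)=V(c)\cap\{e=0\}$.
\item[(d)] If $c=\bpi\T\bu-j$ with $\bpi\in\Z^d$ primitive and $j\in\Z$, then the constant sequence $c$ is derivable.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $L\neq\emptyset$, the minimizers of $c$ over $L$ form a compact face. So it suffices to show that every extreme point of $L$ lies in $M$. Let $\bz\in L$ have $u_i=j+\lambda$ with $j\in\Z$ and $0<\lambda<1$. Fix $t$ and take $\bz^k\in K^k_{t+1}$ with $\bz^k\to\bz$. By the split on $u_i$ and convexity, $\bz^k$ lies on a segment of $K^k_t$ whose endpoints have $u_i=j$ and $u_i=j+1$. The weights of the endpoints tend to $1-\lambda$ and $\lambda$, and $c$ is bounded below on $K_0^k$. Hence $c$ is bounded above at the endpoints, and they are bounded by \eqref{eq:bounded}. So $\bz$ lies on such a segment of $\lim_kK^k_t$. For the same reason, these segments are bounded uniformly in $t$. Letting $t\to\infty$ gives such a segment in $L$, so $\bz$ is not extreme.

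(b) Otherwise, by \eqref{eq:bounded}, the nested compact sets $(\lim_kK^k_t)\cap F\cap\{c\le0\}$ are all nonempty. They then have a common point, which lies in $L\cap F$.

(c) The function $c$ is positive on the closed set $M\cap\{\bu\notin V(c)\}$ and grows linearly at infinity in $C$. So $c\ge\eta(1+\norm{\bu})$ on this set for some $\eta>0$, and the claim follows.

(d) By (a) and (b) applied to $c+1$, we have $\bpi\T\bu>j-1$ on $K^k_t$ for some $t$ and almost all $k$. One more split gives $\bpi\T\bu\ge j$.\qed
\end{proof}

A sequence $c^k$ is \emph{anchored} at $\bv\in\Z^d$ if $c^k+(\bg^k)\T(\bu-\bv)$ is derivable for some bounded sequence $\bg^k$. The following lemma turns convergence in the limit into exact validity. Its induction over faces of the contact set is in the spirit of~\cite{BCM,DP}.

\begin{lemma}\label{lem:key}
Let $c^k\to c$ with $c$ admissible. Suppose that $c^k$ is anchored at every point of $V(c)$, and that $\calF$ resolves every subset of $V(c)$ with at least two points. Then $c^k$ is derivable.
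\end{lemma}

\begin{proof}
We use induction on $|V(c)|$. If $V(c)=\emptyset$, apply Lemma~\ref{lem:limit}(a) and (b).

Let $V(c)=\{\bv\}$. By Lemma~\ref{lem:limit}(a) and (c), there is an $\epsilon>0$ such that every function $b=c+\bg\T(\bu-\bv)$ with $\norm{\bg}<\epsilon$ is admissible and positive on $L\cap\{\bu\ne\bv\}$. We claim that if $b^k$ tends to such a function $b$, and
\[
b^k+\lambda_k\bpi\T(\bu-\bv)
\]
is derivable for a fixed primitive $\bpi$ and some reals $\lambda_k$, then $b^k$ is derivable. After changing the sign of $\bpi$, we may assume $\lambda_k\ge0$ for almost all $k$. Then, for large $t$, we have $b^k\ge0$ on $K^k_t\cap\{\bpi\T(\bu-\bv)\le0\}$. By Lemma~\ref{lem:limit}(b), the same holds on $K^k_t\cap\{\bpi\T(\bu-\bv)\ge1\}$. One split proves the claim.

Now start from the derivable sequence $c^k+(\bg^k)\T(\bu-\bv)$, and choose a rational vector $\br$ with $\|\lim_k\bg^k-\br\|<\epsilon$. One application of the claim replaces $\bg^k$ by $\bg^k-\br$. Then $d$ further applications set the coordinates of $\bg^k-\br$ to zero one at a time. So $c^k$ is derivable.

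Finally, let $|V(c)|\ge2$, and let $p,e_1,\dots,e_l$ resolve $V(c)$. For small $\delta>0$, each $c+\delta e_i$ is admissible, and its contact set $V(c)\cap\{e_i=0\}$ is a proper subset of $V(c)$. The sequence $c^k+\delta e_i$ is anchored at each $\bv$ in this subset, because $e_i$ is then a linear function of $\bu-\bv$. By induction, all of these $l$ sequences are nonnegative on $K^k_t$ for some $t$ and almost all $k$. At a point of $K^k_t$ with $p(\bu)\ge0$, some $e_i$ is nonpositive, so $c^k\ge0$ there. Hence $c^k\ge0$ on $K^k_{t+1}$.\qed
\end{proof}

For the induction on $n$, we need a stronger statement than Theorem~\ref{thm:main}(a). It says that only a cap of bounded lattice width has to be ellipsoidal.

\begin{proposition}\label{prop:local}
For all $n,m\ge0$, there is an integer $R\ge1$ with the following property. Let $E\subset\R^n\times\R^m$ be an ellipsoid, let $a$ be a nonconstant affine function with $a\ge0$ on $E_I$, and let $K\supseteq E$ be compact and convex. Suppose that
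\begin{enumerate}
\item[(i)] $K=E$, or
\item[(ii)] for some $h$, the sets $K\cap\{a\le h\}$ and $E\cap\{a\le h\}$ coincide, have nonempty interior, and have lattice width at least $R$.
\end{enumerate}
Then $a\ge0$ on $K_R$.
\end{proposition}

\begin{proof}
Fix $m$ and use induction on $n$. If $n=0$, then $a\ge0$ on $E$, and $a$ has the same minimum over $K$ as over $E$. Let $n\ge1$, and let $R'$ work for all smaller numbers of integer variables. By case (i), every section of an ellipsoid by a hyperplane as in Lemma~\ref{lem:basic}(b) has rank at most $R'$. This includes sections that are empty or a single point.

Suppose that the statement fails for every $R=k$, with data $E^k,a^k,K^k$. We show that $a^k$ is derivable for the sets $K^k_t:=(K^k)_t$, which is a contradiction. All assertions about $k$ below are meant for almost all $k$.

\smallskip\noindent\emph{Step 1: rescaling.}
We have $\lw(E^k)\ge1$. Otherwise $K^k=E^k$ lies in a slab $\{j-1<\bpi\T\bx<j+1\}$ with $\bpi$ primitive and $j\in\Z$. One round confines it to $\{\bpi\T\bx=j\}$, and $R'$ more rounds reach the hull by Lemma~\ref{lem:basic}(b).

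By the flatness theorem (see~\cite{KL}), there is a $W\ge1$, depending only on $n$, such that every convex body of lattice width at least $W$ meets $\Z^n\times\R^m$. If $\lw(E^k)\le W$, let $G^k=E^k$. Otherwise, by continuity, let $G^k$ be a cap $E^k\cap\{a^k\le h\}$ of lattice width exactly $W$. Choose affine coordinates $(s,\bxi)\in\R\times\R^{n+m-1}$, and scale $a^k$, so that
\[
E^k=\{\norm{\bxi}^2\le s(1-\rho_ks)\},\qquad G^k=E^k\cap\{s\le1\},\qquad a^k=s-\sigma_k,
\]
where $0<\rho_k\le1$. We have $\sigma_k>0$, since $a^k$ is negative somewhere on $K^k$. If $G^k\ne E^k$, then $G^k$ contains a mixed-integer point, so $\sigma_k\le1$. If $G^k=E^k$, then $K^k=E^k$, and replacing $\sigma_k$ by $\min\{\sigma_k,2\}$ leaves a counterexample. So we may assume that $\rho_k$ and $\sigma_k$ converge.

For $s'\ge1$, the cap $E^k\cap\{s\le s'\}$ lies in $s'G^k$ and has lattice width at most $s'W$. So $K^k$ and $E^k$ coincide on $\{s\le k/W\}$. In particular,
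\begin{equation}\label{eq:agree}
\text{$K^k$ and $E^k$ coincide on any fixed bounded set.}
\end{equation}

In the new coordinates, the gradients of the functions $\bpi\T\bx$, $\bpi\in\Z^n$, form a lattice of rank $n$. The cap $G^k$ contains a ball of diameter $1$ and has diameter at most $3$. So the shortest nonzero vector of this lattice has length in $[1/3,W]$. After an affine unimodular change of $\bx$, the gradients of $x_1,\dots,x_n$ form an LLL-reduced basis~\cite{LLL}, and each $x_i$ has a value in $[0,1)$ at the origin. The Gram--Schmidt vectors $\bb^1,\dots,\bb^n$ of this basis satisfy $\|\bb^{i+1}\|^2\ge\|\bb^i\|^2/2$, and the Gram--Schmidt coefficients are at most $1/2$ in absolute value. Hence there is a $d\ge1$ such that $\|\bb^i\|\to\infty$ for $i>d$, while $x_1,\dots,x_d$ converge to affine functions with linearly independent gradients.

Put $\bu=(x_1,\dots,x_d)$ and call the sets $\{\bu=\bv\}$ \emph{fibers}. Moving along $\bb^i$ changes $x_i$ at rate $\|\bb^i\|$ and leaves $x_1,\dots,x_{i-1}$ fixed. So there are $\epsilon_k\to0$ with the following two properties.
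\begin{enumerate}
\item[(F1)] Any prescribed values of $x_{d+1},\dots,x_n$ modulo $1$ can be reached from any point by a move of length at most $\epsilon_k$ within its fiber.
\item[(F2)] On a fiber, every nonzero integer combination of $x_{d+1},\dots,x_n$ has a gradient of length at least $1/\epsilon_k$.
\end{enumerate}

Complete $\bu$ to coordinates $(\bu,\bw)$ by fixed linear functions of $(s,\bxi)$, chosen so that the change of coordinates converges to an invertible one. This preserves \eqref{eq:agree}, (F1) and (F2). Now $E^k=\{Q^k\le0\}$ for convex quadratics $Q^k\to Q$, and Assumption~\ref{ass:seq} holds with $\calF=\calP_d$ and $C=\{Q\le0\}$. The set $C$ is an ellipsoid or a solid paraboloid, so its boundary contains no segment. The limit $a$ of $a^k$ is nonconstant and coercive. Fix $\Gamma\ge0$ with $a^k\ge-\Gamma$ on $K^k$.

\smallskip\noindent\emph{Step 2: inequalities in $\bu$ alone.}
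Let $e$ be a nonconstant admissible function of $\bu$ alone, with $V(e)\ne\emptyset$. We claim that there are a primitive $\bpi$ and an integer $j$ such that
\begin{equation}\label{eq:face}
\bpi\T\bu=j\text{ on }V(e),\qquad\text{and}\qquad a^k+\Gamma(\bpi\T\bu-j)\text{ is derivable.}
\end{equation}
The affine functions of $\bu$ that vanish on $V(e)$ form a rational subspace containing $e$. By Lemma~\ref{lem:limit}(c), a rational member close to $e$ is admissible. Scale it to the form $\bpi\T\bu-j$. By Lemma~\ref{lem:limit}(d), we have $\bpi\T\bu\ge j$ on $K^k_t$ for some $t$. The sections $K^k\cap\{\bpi\T\bu=j\}$ are uniformly bounded by \eqref{eq:bounded}, so they are sections of $E^k$ by \eqref{eq:agree}. By Lemma~\ref{lem:basic}(b),
\[
K^k_{t+R'}\cap\{\bpi\T\bu\le j\}=K^k_{t+R'}\cap\{\bpi\T\bu=j\}\subseteq E^k_I .
\]
Thus $a^k+\Gamma(\bpi\T\bu-j)$ is nonnegative on this set. It is also nonnegative on $K^k\cap\{\bpi\T\bu\ge j+1\}$. One split gives \eqref{eq:face}.

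\smallskip\noindent\emph{Step 3: the function $a$ is admissible.}
Call $\bv\in\Z^d$ \emph{inner} if its fiber meets the interior of $C$. By (F1), every interior point of $C$ in such a fiber is a limit of mixed-integer points of $E^k$. Hence
\begin{equation}\label{eq:inner}
a\ge0\text{ on }C\cap\{\bu=\bv\}\quad\text{for every inner }\bv.
\end{equation}
Now let $(\bv,\bw)\in M$ with $\bv$ not inner. Separating the fiber from the interior of $C$ gives a nonconstant affine function $e$ of $\bu$ with $e(\bv)=0$ and $e\ge0$ on $C$. Its only zero in $C$ is $(\bv,\bw)$. So $e$ is admissible and $V(e)=\{\bv\}$. By \eqref{eq:face}, the sequence $a^k+\Gamma\bpi\T(\bu-\bv)$ is derivable for some $\bpi$. Thus $a^k$ is anchored at $\bv$, and in the limit $a(\bv,\bw)\ge0$.

So $a$ is admissible, and $a^k$ is anchored at the points of $V:=V(a)$ that are not inner. If $V=\emptyset$, we are done by Lemma~\ref{lem:key}. If $V\ne\emptyset$ and $a$ depends on $\bu$ alone, apply \eqref{eq:face} with $e=a$. This gives $a^k\ge0$ on $K^k_t\cap\{\bpi\T\bu\le j\}$ for large $t$. Lemma~\ref{lem:limit}(a) and (b) give the same on $K^k_t\cap\{\bpi\T\bu\ge j+1\}$, so we are done after one split. From now on, $a$ is not constant on fibers.

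\smallskip\noindent\emph{Step 4: the contact set.}
Suppose $|V|\ge2$. Then the hyperplane $\{a=0\}$ contains two points of $C$, so it meets the interior of $C$. Since $a$ is coercive, the intersection is an ellipsoid in this hyperplane. Since $a$ is not constant on fibers, its projection onto $\bu$ is an ellipsoid in $\R^d$, and this ellipsoid contains $V$. Over an interior point of the projection lies an interior point of $C$ with $a=0$, and hence also a point of $C$ with $a<0$. By \eqref{eq:inner}, the projection has no interior integer point. By Lemma~\ref{lem:erdahl}, $\calP_d$ resolves every subset of $V$ with at least two points. Also, every point of $V$ is a vertex of $\conv V$.

By Lemma~\ref{lem:key}, it only remains to anchor $a^k$ at each inner $\bv\in V$.

\smallskip\noindent\emph{Step 5: anchoring at an inner point.}
Let $H=\{\bu=\bv\}$. By \eqref{eq:inner}, the minimum of $a$ over $C\cap H$ is $0$. It is attained at a single point $\bz^*$, which lies on the boundary of $C$. Since $\bv$ is a vertex of $\conv V$, Lemma~\ref{lem:limit}(c) gives an admissible function $c=a+\bg\T(\bu-\bv)$ with $V(c)=\{\bv\}$.

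For $i\le d$, choose a direction $\bom^i$ along which $c$ is constant and whose $\bu$-part is the $i$th unit vector. By (F1), there are vectors $\bom^{i,k}\to\bom^i$ with the same $\bu$-part such that translation by $\bom^{i,k}$ changes each of $x_1,\dots,x_n$ by an integer. The projections
\[
\Pi^k(\bz):=\bz-\sum_{i=1}^d(u_i-v_i)\,\bom^{i,k}
\]
onto $H$ satisfy the hypothesis of Lemma~\ref{lem:basic}(a), with $x_{d+1},\dots,x_n$ as the integer variables of $H$. Their limit $\Pi$ satisfies $a\circ\Pi=c$. For every convergent sequence of affine functions $b^k$,
\begin{equation}\label{eq:diff}
b^k\circ\Pi^k-b^k\text{ is a linear function of }\bu-\bv\text{ with bounded coefficients.}
\end{equation}

Let $S^k=E^k\cap H$, an ellipsoid in $H$. For fixed $h>0$, the caps $S^k\cap\{a^k\le h\}$ contain balls of $H$ of a fixed radius. By (F2), their lattice width in $H$ is at least $R'$. So there are $h_k\to0$ such that $D^k:=S^k\cap\{a^k\le h_k\}$ has nonempty interior in $H$ and lattice width at least $R'$. By \eqref{eq:bounded}, every sequence $\bz^k\in D^k$ converges to $\bz^*$.

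For $\bz\in D^k\cap\partial E^k$, consider the tangent function
\[
\tau^k_{\bz}(\bz'):=-\nabla Q^k(\bz)\T(\bz'-\bz).
\]
It is nonnegative on $E^k$. By \eqref{eq:agree}, it is nonnegative on $K^k$ near $\bz$, and hence on all of $K^k$. For any choice of points $\bz^k\in D^k\cap\partial E^k$, the functions $\tau^k_{\bz^k}$ converge to the tangent function of $C$ at $\bz^*$. Since $H$ meets the interior of $C$, the optimality conditions at $\bz^*$ show that this limit equals $\theta a$ on $H$ for some $\theta>0$. Therefore $\tau^k_{\bz^k}\circ\Pi^k\to\theta c$. This sequence is anchored at $\bv$ by \eqref{eq:diff}, so it is derivable by Lemma~\ref{lem:key}.

The number of rounds is uniform in the choice of points. To see this, let $t_k\le\infty$ be the supremum, over $\bz\in D^k\cap\partial E^k$, of the number of rounds needed for $\tau^k_{\bz}\circ\Pi^k\ge0$. Choose $\bz^k$ that needs at least $\min\{t_k,k\}$ rounds. The previous paragraph then gives a $t$ with $t_k\le t$.

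It follows that all the functions $\tau^k_{\bz}$ are nonnegative on
\[
\widetilde K^k:=\conv\left(S^k\cup\Pi^k(K^k_t)\right)\subset H.
\]
This forces $\widetilde K^k\cap\{a^k\le h_k\}=D^k$. Indeed, let $\bz'\in H\setminus S^k$ with $a^k(\bz')\le h_k$. The segment from a relative interior point of $D^k$ to $\bz'$ leaves $E^k$ at some $\bz\in D^k$, and then $\tau^k_{\bz}(\bz')<0$.

Case (ii) of the induction hypothesis now gives $a^k\ge0$ on $(\widetilde K^k)_{R'}$. By Lemma~\ref{lem:basic}(a), we get $a^k\circ\Pi^k\ge0$ on $K^k_{t+R'}$. By \eqref{eq:diff}, $a^k$ is anchored at $\bv$.\qed
\end{proof}

All our lower bounds use the following form of the argument of~\cite{CKS}.

\begin{lemma}\label{lem:persist}
Let $K\subset\R^n\times\R^m$ be compact and convex, let $V\subset\Z^n$ be finite, and let $\bar\bz=(\bar\bx,\bar\by)$ be the barycenter of points $\bz^{\bv}=(\bv,\by^{\bv})\in K$, $\bv\in V$. Let $0<\kappa<1$. Suppose that every $p\in\calF$ is nonnegative at $\bar\bx$ or at one of the points $\kappa\bar\bx+(1-\kappa)\bv$, $\bv\in V$. If $\bar\bz+(\bzero,\bw)\in K$, then
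\[
\bar\bz+\theta^t(\bzero,\bw)\in\calF^t(K)\quad\text{for all }t,\qquad\text{where }\theta:=\frac{\kappa}{\kappa+(1-\kappa)|V|}.
\]
\end{lemma}

\begin{proof}
The points $\bz^{\bv}$ and $\bar\bz$ survive every cut, so it suffices to treat $t=1$ and a single $p$. The case $p(\bar\bx)\ge0$ is clear. Otherwise, for some $\bv$, the point $\bz':=\kappa(\bar\bz+(\bzero,\bw))+(1-\kappa)\bz^{\bv}$ of $K$ satisfies $p\ge0$. The weighted average of $\bz'$, with weight $1$, and of the points $\bz^{\bv'}$ for $\bv'\ne\bv$, each with weight $1-\kappa$, is $\bar\bz+\theta(\bzero,\bw)$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
(a) Let $R(n)$ be the larger of the constants of Proposition~\ref{prop:local} for $m=0$ and $m=1$. Consider a nonconstant inequality $\bg\T\bx+\bb\T\by+g_0\ge0$ that is valid for $E_I$. Map $E$ by $(\bx,\by)\mapsto(\bx,\bb\T\by)$ if $\bb\ne\bzero$, and by $(\bx,\by)\mapsto\bx$ otherwise. The image is an ellipsoid, and the inequality is valid for its mixed-integer points. By Proposition~\ref{prop:local} and Lemma~\ref{lem:basic}(a), the inequality holds on $E_{R(n)}$. Since $E_I$ is compact and convex, $E_{R(n)}=E_I$.

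(b) Let $p=p_0\circ U\in\calP_n$. After an affine unimodular change of variables, $\bx=(\bx',\bx'')\in\R^r\times\R^{n-r}$ and $p(\bx)=p_0(\bx')$. The set $V_0$ of integer zeros of $p_0$ affinely spans $\R^r$, because $p_0$ is perfect. Put $V=V_0\times\{-1,0,1\}^{n-r}$, and let $\bar\bx$ be its barycenter, so that $p(\bar\bx)<0$. A quadratic polynomial that vanishes on $V$ vanishes on $V_0\times\R^{n-r}$. It is therefore independent of $\bx''$, and so it is a multiple of $p$.

Suppose that $p$ is not a limit of positive multiples of members of $\calF$. Then the hypothesis of Lemma~\ref{lem:persist} holds for some $\kappa$. Otherwise, normalizing polynomials that violate it and letting $\kappa\to0$ gives a nonzero limit in $\calQ_n$ that is nonpositive on $V$. This limit vanishes on $V$, so it is a positive multiple of $p$.

For $0<\epsilon<1/n$, consider the ellipsoid $\{p(\bx)+\epsilon\norm{\bx''}^2+y^2\le1\}$. Its mixed-integer points satisfy $y\le1$. Apply Lemma~\ref{lem:persist} with $y^{\bv}=\sqrt{1-n\epsilon}$ and $w=\sqrt{1-p(\bar\bx)}-1>0$. After $t$ rounds, there remains a point with $y=\sqrt{1-n\epsilon}+\theta^tw$. For any given $t$, this exceeds $1$ when $\epsilon$ is small. So the ranks are unbounded.\qed
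\end{proof}

Theorem~\ref{thm:main} can be restated as an exact procedure for the envelope in~\cite{DCW}. Below, functions equal $-\infty$ outside their domains.

\begin{corollary}\label{cor:envelope}
Let $q$ be a strictly concave quadratic function on $\R^n$ that is positive somewhere, and let $f_0=\sqrt q$ on $\{q\ge0\}$. Let $f_{t+1}$ be the infimum, over $p\in\calP_n$, of the concave envelopes of the restrictions of $f_t$ to $\{p\ge0\}$. Then $f_{R(n)}$ is the concave envelope of $\sqrt q$ over $\{\bx\in\Z^n:q(\bx)\ge0\}$.
\end{corollary}

\begin{proof}
Let $E=\{y^2\le q(\bx)\}$. By \cite[Theorem~1]{DCW}, if $f$ is nonnegative and upper semicontinuous on a compact domain, then the convex hull of $\{|y|\le f(\bx)\}$ is the closed set $\{|y|\le\hat f(\bx)\}$, where $\hat f$ is the concave envelope of $f$. By induction, $E_t=\{|y|\le f_t(\bx)\}$. The same result describes $E_I$, and $E_{R(n)}=E_I$.\qed
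\end{proof}

\section{Applications to Split Cuts}\label{sec:split}

We now restrict attention to split cuts. Following~\cite{BCM}, call a set $V\subset\Z^n$ \emph{2-partitionable} if some $\bpi\in\Z^n$ takes exactly two values on $V$ and these are consecutive integers $j$ and $j+1$. In that case $\calS_n$ resolves $V$, with $e_1=\bpi\T\bx-j$ and $e_2=j+1-\bpi\T\bx$.

If $V$ is not 2-partitionable, then Lemma~\ref{lem:persist} applies to $\calS_n$ with
\begin{equation}\label{eq:half}
\kappa=\frac12\qquad\text{and}\qquad\theta=\frac1{|V|+1}.
\end{equation}
Indeed, if $j<\bpi\T\bar\bx<j+1$, then some $\bv\in V$ has $\bpi\T\bv\le j-1$ or $\bpi\T\bv\ge j+2$. The midpoint of $\bar\bx$ and $\bv$ then lies outside the open strip.

\begin{example}\label{ex:six}
Let $n=6$, $m=1$ and $E=\{(\bx,y):p(\bx)+y^2\le1\}$, where
\[
p(\bx):=\sum_{i=1}^6x_i^2-x_1x_2-x_2x_3-x_3x_4-x_4x_5-x_3x_6-x_1 .
\]
We use standard facts about the root lattice $\mathsf E_6$~\cite[Chapter~4]{CS}. We have
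\[
p(\bx)=\frac12\Big\|\sum_ix_i\bal^i-\bom\Big\|^2-\frac23,
\]
where $\bal^1,\dots,\bal^6$ are simple roots and $\bom$ is the first vector of the dual basis, with $\norm{\bom}^2=4/3$. On $\Z^6$, the polynomial $p$ is integer-valued and at least $-2/3$. So $p\in\calQ_6$, and $y\le1$ is valid for $E_I$.

Let $V$ be the set of integer zeros of $p$. The vectors $\sum_iv_i\bal^i-\bom$, $\bv\in V$, are the $27$ shortest vectors of the coset $\mathsf E_6-\bom$. They are permuted by the Weyl group, which acts irreducibly. So they have mean zero and covariance matrix $\frac29I$. Every nonzero vector of the dual lattice has squared length at least $4/3$. Hence, for every nonzero $\bpi\in\Z^6$, the variance of $\bpi\T\bv$ over $V$ is at least $8/27>1/4$. Thus $V$ is not 2-partitionable.

The barycenter $\bar\bx$ of $V$ has $p(\bar\bx)=-2/3$, so $(\bar\bx,5/4)\in E$. By Lemma~\ref{lem:persist} with $y^{\bv}=1$ and \eqref{eq:half},
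\[
\left(\bar\bx,\;1+\tfrac14\,28^{-t}\right)\in\calS_6^t(E)\qquad\text{for all }t.
\]
So the split rank of $E$ is infinite. In contrast, the relaxation of~\cite{DCW} that uses the concave envelope of $q=1-p$ does imply $y\le1$.\hfill$\blacksquare$
\end{example}

\begin{theorem}\label{thm:split}
Consider the ellipsoids in $\R^n\times\R^m$.
\begin{enumerate}
\item[(a)] If $n\le5$, or if $n=6$ and $m=0$, their split ranks are bounded by an absolute constant.
\item[(b)] If $n\ge6$ and $m\ge1$, one of them has infinite split rank.
\item[(c)] If $n\ge7$ and $m=0$, their split ranks are unbounded.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) There is no perfect polynomial in $2$, $3$, $4$ or $5$ variables~\cite{DGL,Erd}. So for $n\le5$, the families $\calP_n$ and $\calS_n$ define the same cuts, and Theorem~\ref{thm:main}(a) applies. For $n=6$ and $m=0$, run the induction step of Proposition~\ref{prop:local} with rounds of split cuts and with $\calF=\calS_d$. The induction hypothesis involves at most five integer variables. Lemma~\ref{lem:erdahl} is used only in Step~4, where $a$ is not constant on fibers and hence $d\le5$. So split cuts suffice throughout.

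(b) Add the squares of the extra variables to the left-hand side in Example~\ref{ex:six}, and append zeros to the points used there.

(c) With $p$, $V$ and $\bar\bx$ from Example~\ref{ex:six} and an integer $N\ge8$, consider
\[
E=\Big\{\bx\in\R^n:p(x_1,\dots,x_6)+(x_7/N)^2+\sum_{i>7}x_i^2\le1\Big\}.
\]
Its integer points satisfy $x_7\le N$ and include $(\bv,N,\bzero)$ for $\bv\in V$. Let $\bz(s)=(\bar\bx,N+s,\bzero)$, so that $\bz(0)\in E_I$ and $\bz(N/4)\in E$. We claim that if $\bz(s)\in\calS_n^t(E)$ and $s\ge2$, then $\bz(s/28)\in\calS_n^{t+1}(E)$. For splits with $\pi_7=0$, this follows from Lemma~\ref{lem:persist}, with $x_7$ treated as continuous. If $\pi_7\ne0$, then $\bpi\T\bz(s')$ is an integer for some $s'\in[s-1,s]$, so the segment from $\bz(0)$ to $\bz(s')$ survives. Hence the split rank is $\Omega(\log N)$.\qed
\end{proof}

Lemma~\ref{lem:key} also covers models with several strictly convex constraints and arbitrary convex constraints on $\bx$. A convex body is \emph{strictly convex} if its boundary contains no segment. An intersection of finitely many ellipsoids with nonempty interior is an example. The next result is the counterpart for such sets of the polyhedral criteria in~\cite{BCM,DP}. Here the contact set of a valid inequality consists of the $\bx$-parts of the mixed-integer points at which it is tight. The proof is in Appendix~\ref{app:proofs}.

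\begin{theorem}\label{thm:strict}
Let $K=G\cap(P\times\R^m)$, where $G\subset\R^n\times\R^m$ is a strictly convex body and $P\subseteq\R^n$ is closed and convex. The split rank of $K$ is finite if and only if the following holds: for every inequality that is valid for $K_I$ and has a nonzero coefficient on $\by$, every subset of its contact set with at least two points is 2-partitionable. This condition always holds when $n\le3$.
\end{theorem}

The last two examples show that $3$ cannot be replaced by $4$, and that the rank in Theorem~\ref{thm:strict} has no uniform bound even for $n=2$. Both extend to larger $n$ and $m$ by adding squares of the extra variables.

\begin{example}\label{ex:four}
Let $\br=(1,3,4,5,9)$, the vector of quadratic residues modulo $11$. Identify $\Z^4$ with the affine lattice of all $\bla\in\Z^5+\Z\br/11$ with $\sum_i\lambda_i=1$. The fractional parts of the coordinates of a nonintegral multiple of $\br/11$ sum to $2$ or $3$. So every lattice point other than the five unit vectors has a coordinate $\lambda_i\le-1/11$, and then $\lambda_i(\lambda_i-1)>1/11$. Let $K$ be the intersection of the five ellipsoids
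\[
\lambda_i(\lambda_i-1)+\tfrac1{11}\left(\norm{\bla}^2-1\right)+y^2\le1,\qquad i=1,\dots,5.
\]
Then $y\le1$ is valid for $K_I$, and its contact set consists of the five unit vectors. If this set were 2-partitionable, a nonempty proper subset of $\{1,3,4,5,9\}$ would have sum $11$. There is no such subset, so the split rank of $K$ is infinite.\hfill$\blacksquare$
\end{example}

\begin{example}\label{ex:balls}
Let $n=2$, $m=1$, $0<\epsilon<1/2$ and $V=\{(0,0),(2,0),(0,2)\}$, the triangle of~\cite{CKS}. The points $(\bv,-\epsilon)$, $\bv\in V$, and $(\frac23,\frac23,\frac12-\epsilon)$ lie in the interior of each of the half-spaces $y\le x_1$, $y\le x_2$ and $y\le2-x_1-x_2$. In each half-space choose a ball containing these four points, and let $K$ be the intersection of the three balls. Then $y\le0$ is valid for $K_I$. By \eqref{eq:half}, a point with $y=4^{-t}/2-\epsilon$ survives $t$ rounds. So the split rank of $K$ is finite, but it tends to infinity as $\epsilon\to0$.\hfill$\blacksquare$
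\end{example}

\section{Conclusions}

We have shown that the convex hull of a mixed-integer ellipsoid is reached in a number of rounds that depends only on the number of integer variables, and we have identified the quadratic cuts needed for this. In the presence of continuous variables, split cuts suffice exactly up to five integer variables, compared with three for strictly convex bodies and one for polytopes. Our proof gives no value for $R(n)$, and a round applies all cuts of a family at once, so the results do not bound the running time of an algorithm. An explicit estimate of $R(n)$ is the natural next step. It would also be useful to know what happens for unbounded second-order conic sets, and for ellipsoids with bounds on the continuous variables.

\begin{thebibliography}{99}
\bibitem{AN} Atamt\"urk, A., Narayanan, V.: Conic mixed-integer rounding cuts. Math. Program. \textbf{122}, 1--20 (2010)
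\bibitem{BCM} Basu, A., Cornu\'ejols, G., Margot, F.: Intersection cuts with infinite split rank. Math. Oper. Res. \textbf{37}, 21--40 (2012)
\bibitem{BN} Bhardwaj, A., Narayanan, V.: Split cuts in fixed integer dimensions. arXiv:2611.02169 (2026)
\bibitem{BL} Burer, S., Letchford, A.N.: Unbounded convex sets for non-convex mixed-integer quadratic programming. Math. Program. \textbf{143}, 231--256 (2014)
\bibitem{CDDF} Conforti, M., Del Pia, A., Di Summa, M., Faenza, Y.: Reverse split rank. Math. Program. \textbf{154}, 273--303 (2015)
\bibitem{CS} Conway, J.H., Sloane, N.J.A.: Sphere Packings, Lattices and Groups, 3rd edn. Springer (1999)
\bibitem{CKS} Cook, W., Kannan, R., Schrijver, A.: Chv\'atal closures for mixed integer programming problems. Math. Program. \textbf{47}, 155--174 (1990)
\bibitem{DDV} Dadush, D., Dey, S.S., Vielma, J.P.: The split closure of a strictly convex body. Oper. Res. Lett. \textbf{39}, 121--126 (2011)
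\bibitem{DP} Del Pia, A.: On the rank of disjunctive cuts. Math. Oper. Res. \textbf{37}, 372--378 (2012)
\bibitem{DW} Del Pia, A., Weismantel, R.: On convergence in mixed integer programming. Math. Program. \textbf{135}, 397--412 (2012)
\bibitem{DL} Dey, S.S., Louveaux, Q.: Split rank of triangle and quadrilateral inequalities. Math. Oper. Res. \textbf{36}, 432--461 (2011)
\bibitem{DD} Deza, M., Dutour, M.: The hypermetric cone on seven vertices. Exp. Math. \textbf{12}, 433--440 (2003)
\bibitem{DGL} Deza, M., Grishukhin, V.P., Laurent, M.: Extreme hypermetrics and $L$-polytopes. In: Sets, Graphs and Numbers, Colloq. Math. Soc. J\'anos Bolyai, vol.~60, pp. 157--209. North-Holland (1992)
\bibitem{DCW} Du, G., Chen, R., Wei, L.: On the convexification of a class of mixed-integer conic sets. arXiv:2511.00452 (2025)
\bibitem{Dut} Dutour Sikiri\'c, M.: The seven dimensional perfect Delaunay polytopes and Delaunay simplices. Canad. J. Math. \textbf{69}, 1143--1168 (2017)
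\bibitem{Erd} Erdahl, R.: A cone of inhomogeneous second-order polynomials. Discrete Comput. Geom. \textbf{8}, 387--416 (1992)
\bibitem{KL} Kannan, R., Lov\'asz, L.: Covering minima and lattice-point-free convex bodies. Ann. of Math. \textbf{128}, 577--602 (1988)
\bibitem{LLL} Lenstra, A.K., Lenstra, H.W., Lov\'asz, L.: Factoring polynomials with rational coefficients. Math. Ann. \textbf{261}, 515--534 (1982)
\bibitem{MKV} Modaresi, S., K{\i}l{\i}n\c{c}, M.R., Vielma, J.P.: Intersection cuts for nonlinear integer programming: convexification techniques for structured sets. Math. Program. \textbf{155}, 575--611 (2016)
\bibitem{OM} Owen, J.H., Mehrotra, S.: A disjunctive cutting plane procedure for general mixed-integer linear programs. Math. Program. \textbf{89}, 437--448 (2001)
\bibitem{Sca} Scarf, H.E.: Integral polyhedra in three space. Math. Oper. Res. \textbf{10}, 403--438 (1985)
\bibitem{SM} Stubbs, R.A., Mehrotra, S.: A branch-and-cut method for 0-1 mixed convex programming. Math. Program. \textbf{86}, 515--532 (1999)
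\bibitem{WXY} Wei, L., Xu, T., Yu, K.: On the Chv\'atal--Gomory closure of integer quadratic programs. arXiv:2610.34053 (2026)
\end{thebibliography}

\appendix
\section{Omitted Proofs}\label{app:proofs}

\begin{proof}[of Lemma~\ref{lem:basic}]
By monotonicity, it suffices to treat $t=1$.

(a) Let $U$ be the lattice map and let $p\in\calP_{n'}$. Then $p\circ U\in\calP_n$, and $\Pi$ maps $\conv(K\cap\{p\circ U\ge0\})$ into $\conv(\Pi K\cap\{p\ge0\})$.

(b) After an affine unimodular change of variables, $H=\{x_n=0\}$ and $x_n\ge0$ on $K$. Each $p\in\calP_{n-1}$ is also a member of $\calP_n$. A point of $K_1\cap H$ is a convex combination of points of $K\cap\{p\ge0\}$, and those with positive weight must lie in $H$.

The same arguments apply to the split polynomials.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:erdahl}]
The argument is essentially Erdahl's~\cite{Erd}. We show by induction on $n$ that there are a lattice map $U:\R^n\to\R^r$ and a perfect $p_0\in\calQ_r$ such that $U(V)$ consists of zeros of $p_0$ and affinely spans $\R^r$. This suffices: $p_0$ is negative on the interior of $\conv U(V)$, so $p_0\circ U$ resolves $V$, with the facet inequalities of this polytope, composed with $U$, as the functions $e_i$.

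The integer points of the affine hull of $V$ can be identified with some $\Z^{n'}$, $n'\ge1$, and this identification extends to a lattice map on $\R^n$. So we may assume that $V$ affinely spans $\R^n$.

A member of $\calQ_n$ with positive definite Hessian has at most $2^n$ integer zeros, since no two of them are congruent modulo $2$. Among such polynomials that vanish on $V$, choose $p$ with the most integer zeros. If $p$ is perfect, we are done. Otherwise, some polynomial $g$ of degree at most two vanishes at these zeros and is not a multiple of $p$. It is not affine, because $V$ spans. After a change of sign, its Hessian has a negative eigenvalue. Members of $\calQ_n$ have positive semidefinite Hessians, so there is a largest $\mu\ge0$ with $p^*:=p+\mu g\in\calQ_n$.

Suppose that the Hessian of $p^*$ is positive definite. By the choice of $p$, the polynomials $p^*$ and $p$ have the same integer zeros. At all other integer points, $p^*\ge\eta(1+\norm{\bx}^2)$ for some $\eta>0$. Then $\mu$ could be increased, a contradiction. So the kernel $T$ of the Hessian of $p^*$ is nonzero. Also $T\ne\R^n$, since $p^*$ is nonzero and vanishes on $V$.

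The polynomial $p^*$ is constant along $T$, as otherwise it would be unbounded below on the integer points near $T$. So $p^*\ge0$ on the closure of $\Z^n+T$. By Kronecker's theorem, this closure is $\Z^n+T'$, where $T'$ is the smallest rational subspace containing $T$. Each $\bv\in V$ thus minimizes $p^*$ over $\bv+T'$. The derivatives of $p^*$ along $T'$ are affine functions that vanish on $V$, so they vanish identically. Hence $T=T'$ is rational.

It follows that $p^*=\tilde p\circ U$, where $U:\R^n\to\R^r$ is a lattice map with $1\le r<n$ and $\tilde p\in\calQ_r$ has positive definite Hessian. The set $U(V)$ consists of zeros of $\tilde p$ and affinely spans $\R^r$. The induction hypothesis applied to $U(V)$ completes the proof.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:strict}]
Let $c\ge0$ be valid for $K_I$, with a nonzero coefficient on $\by$. A convex combination, with positive weights, of two or more distinct tight mixed-integer points lies in the interior of $G$. By moving $\by$, we get the following fact.
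\begin{itemize}
\item[$(*)$] Over every convex combination, with positive weights, of two or more points of the contact set, there is a point of $K$ with $c<0$.
\end{itemize}

\emph{Necessity.} Suppose that a subset $V$ of the contact set has at least two points and is not 2-partitionable. Choose tight points $\bz^{\bv}$. By $(*)$, Lemma~\ref{lem:persist} and \eqref{eq:half}, a point with $c<0$ survives any finite number of rounds.

\emph{Sufficiency.} Assume $K\ne\emptyset$. Use Assumption~\ref{ass:seq} with $d=n$, $\calF=\calS_n$ and $K^k_t=\calS_n^t(K)$ for all $k$. Then $M$ is the set of mixed-integer points of $K$, and every affine function is coercive. If $M=\emptyset$, then Lemma~\ref{lem:key} applied to $c=-1$ shows that the rank is finite. Otherwise, let $X$ be the finite set of $\bx$-parts of points of $M$. By Lemma~\ref{lem:limit}(d), there is a $t$ such that $K':=\calS_n^t(K)$ projects onto the integral polytope $\conv X$.

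Suppose that the rank is infinite. For $k\ge t$, take $(\bx^k,\by^k)\in\calS_n^k(K)\setminus K_I$ and a valid inequality $c^k=\bb\T\by+\bg\T\bx+g_0\ge0$ that it violates. Since $\bx^k\in\conv X$, we have $\bb\ne\bzero$, and we scale so that $\norm{\bb}=1$. Keeping $\bb$ fixed, choose $(\bg,g_0)$ to minimize $\bg\T\bx^k+g_0$ subject to validity. This is a linear program with one constraint for each point of $X$, a fixed constraint matrix and a bounded right-hand side. So it has an optimal solution that is bounded independently of $k$. Thus $c^k$ converges to an admissible function $c$ with a nonzero coefficient on $\by$.

We check that $c^k$ is anchored at every $\bv\in X$. Let $F$ be the face of $\conv X$ that has $\bv$ in its relative interior. The functions $\bx\mapsto\min\{c^k(\bx,\by):(\bx,\by)\in K'\}$ are convex and uniformly bounded on $F$, and they are nonnegative at $\bv$. They therefore have bounded subgradients at $\bv$ relative to $F$. So there are bounded vectors $\bg^k$ with
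\[
c^k+(\bg^k)\T(\bx-\bv)\ge0\quad\text{on }K'\cap\{\bx\in F\}.
\]
If $F=\conv X$, this is the claim. Otherwise, take a primitive $\bpi$ such that $F$ is the set of minimizers of $\bpi\T\bx$ over $\conv X$, and add $\Gamma\bpi\T(\bx-\bv)$ for a large constant $\Gamma$. The resulting function is nonnegative on $K'\cap\{\bpi\T(\bx-\bv)\le0\}$ and on $K'\cap\{\bpi\T(\bx-\bv)\ge1\}$, so it is derivable. By Lemma~\ref{lem:key}, $c^k$ is derivable. This contradicts $c^k(\bx^k,\by^k)<0$.

\emph{The case $n\le3$.} Let $V$ be a subset of the contact set with at least two points. By $(*)$, the polytope $\conv V$ contains no integer point other than its vertices. By Howe's theorem~\cite{Sca}, a three-dimensional lattice polytope with this property lies between two consecutive lattice planes. In lower dimension, such a polytope is a primitive segment, a unimodular triangle or a unimodular parallelogram in the lattice of its affine hull. In all cases, $V$ is 2-partitionable.\qed
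\end{proof}

\end{document}
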